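# A short proof of the convergence rate in orthogonal series modal regression with bounded fits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Zhao stated the $L^2$ rate $\sqrt{k/(nh^3)}+h^2+k^{-s}$ for modal regression with $k$ orthonormal basis functions and bandwidth $h$. We show that their statement needs a correction: under its hypotheses, every stationary point of the objective function may diverge in $L^2$. We then give a short proof of the same rate, under the same growth conditions, for the maximizer over a uniformly bounded set of fits. We take their assumption on the error density uniformly in the covariate, and use a tail condition that holds for their kernels whenever these are unimodal. The proof combines an elementary averaging inequality with Bernstein's inequality and needs no Hessian, preliminary consistency result, or covering numbers. Further conditions give the rate for the unrestricted maximizer. Their normal limit also fails as stated, and we prove it under stronger growth and tail conditions.

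**Keywords:** modal regression; orthogonal series; convergence rate; Morrey's inequality; asymptotic normality

## 1. Introduction

Modal regression describes a response by the location of the peak of its conditional density. The kernel estimator of a mode goes back to Parzen [1], and linear mode regression was developed by Lee [2], Kemp and Santos Silva [3], and Yao and Li [4]. The objective function is not concave, and it becomes rougher as the bandwidth decreases. Both features complicate the asymptotic theory.

Several nonparametric versions are available. Yao and Xiang [5] obtained the rate of a local maximizer in local polynomial modal regression from a third-order Taylor expansion. Feng et al. [6] studied empirical risk minimization over a compact set of continuous functions, and Yang et al. [7] used B-splines. Recently, Wang and Zhao [8] considered a truncated orthogonal series. Their main result, Theorem 1 of [8], gives the $L^2$ rate $\sqrt{k/(nh^3)}+h^2+k^{-s}$, and their Theorem 2 gives a pointwise normal limit.

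The argument in [8], the only one we know for that result, passes through consistency, a population maximizer, the score equation, and inversion of the empirical Hessian. Uniform convergence of the objective and of the Hessian is asserted without proof. These gaps cannot all be filled, because both theorems are false as stated. We therefore prove a corrected rate theorem. It keeps the rate, the loss, the general basis, and the growth conditions of [8], but requires the fit to stay within a bounded uniform distance of the truncated series. It also uses two regularity requirements, (U) and (T) below, which are automatic for errors independent of the covariate with a bounded continuous density and a unimodal kernel.

Our proof is simpler in two respects. First, it compares only two values of the objective function, so none of the four steps above is needed. Second, it bounds the random fluctuation by an average of directional derivatives, each of which is a scalar sample mean. Bernstein's inequality then gives the rate without a logarithmic loss.

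The ingredients have well-known sources. Comparing objective values over dyadic shells is standard in sieve estimation; see Shen and Wong [9], Birgé and Massart [10], and van der Vaart and Wellner [11]. These works control the fluctuation by entropy bounds and chaining, which could also be used here. Within modal regression, the closest viewpoint is that of [6]. Our averaging lemma is a form of Morrey's inequality. It combines the classical integration along segments (see Appendix C.2 of [12] for the same exponent) with a comparison of maxima and moments of linear functionals familiar in convex geometry [13]. Sobolev inequalities are also an established tool for statistical random fields of fixed dimension; see Yoshida [14]. What we exploit is that the constant depends neither on the dimension nor on the convex set.

Section 2 defines the model and the estimator. Section 3 states the conditions and the results. Section 4 presents the two counterexamples, and Section 5 closes with a discussion. The results of Section 3 are proved in Appendix A.

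## 2. The model and the orthogonal series estimator

Consider observations

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{2.1}$$

where the error has conditional density $g(t\mid x)$ with mode zero. Let $\mathcal X$ be the support of $X$, and let $\{\psi_j\}_{j\ge0}$ be an orthonormal basis of $L^2=L^2(\mathcal X,\mu)$. The law of $X$ is taken to be absolutely continuous with respect to $\mu$, so that elements of $L^2$ can be evaluated at $X$. For $m=\sum_{j\ge0}\beta_j\psi_j$, put

$$\Psi_k=(\psi_0,\ldots,\psi_{k-1})^\top,\quad \boldsymbol\beta_k=(\beta_0,\ldots,\beta_{k-1})^\top,\quad m_k=\Psi_k^\top\boldsymbol\beta_k,\quad \gamma_k=m-m_k.$$

Given a kernel $\phi$, write $\phi_h(t)=h^{-1}\phi(t/h)$. The sample and population objective functions are

$$Q_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\phi_h\big(Y_i-\Psi_k(X_i)^\top\boldsymbol\beta\big),\qquad Q(\boldsymbol\beta)=EQ_n(\boldsymbol\beta). \tag{2.2}$$

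An estimator $\widehat{\boldsymbol\beta}$ gives the fit $\widehat m_k=\Psi_k^\top\widehat{\boldsymbol\beta}$.

Let $\|\cdot\|$ be the Euclidean norm and $\zeta_k=\sup_x\|\Psi_k(x)\|$. For $u\in\mathbb R^k$ and a fixed $M>0$, define

$$\|u\|_\Psi=\sup_{x\in\mathcal X}|\Psi_k(x)^\top u|\le\zeta_k\|u\|,\qquad \Theta_M=\{\boldsymbol\beta:\|\boldsymbol\beta-\boldsymbol\beta_k\|_\Psi\le M\}.$$

**Remark 1.** *The estimator in [8] is defined as the maximizer of $Q_n$, while its analysis refers to a local parameter space that is left unspecified. We use $\Theta_M$ for this purpose. Section 4.1 shows that neither $\mathbb R^k$ nor a Euclidean ball of fixed radius about $\boldsymbol\beta_k$ can take its place.*

## 3. Asymptotic properties

The following six conditions are those of [8].

**Condition 1.** *The pairs $(Y_i,X_i)$ are i.i.d., and $\mathcal X$ is compact.*

**Condition 2.** *Each $g(\cdot\mid x)$ attains its maximum only at zero and is of class $C^4$ near zero, with $g'(0\mid x)=0$ and $\sup_x g''(0\mid x)<0$.*

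**Condition 3.** *The kernel is an even probability density, its first three derivatives are bounded, and $\int v^2\phi(v)\,dv$ and $\int\phi'(v)^2\,dv$ are finite.*

**Condition 4.** *For some $s>0$, $\|\gamma_k\|_{L^2}=O(k^{-s})$. Pointwise statements also assume $\sup_x|\gamma_k(x)|=O(a_k)$, where $a_k\to0$.*

**Condition 5.** *All eigenvalues of the matrices $E\{\Psi_k(X)\Psi_k(X)^\top\}$ lie in a fixed compact subset of $(0,\infty)$.*

**Condition 6.** *The tuning parameters satisfy $h\to0$, $k\to\infty$, $k/(nh^3)\to0$, and $\zeta_k^2\log n/(nh^3)\to0$.*

We also state two requirements that are not listed in [8].

**(U)** *The function $g$ is bounded, and for some $\delta>0$ its first three derivatives in $t$ exist and are bounded on $[-2\delta,2\delta]\times\mathcal X$. Moreover, for all $0<a<b<\infty$,*

$$\inf\{g(0\mid x)-g(t\mid x):x\in\mathcal X,\ a\le|t|\le b\}>0. \tag{3.1}$$

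**(T)** *Either $\int|v|^3|\phi'(v)|\,dv<\infty$, or the derivative bounds in (U) hold on $\mathbb R\times\mathcal X$.*

Requirement (U) makes Condition 2 uniform in $x$. It is automatic when the error is independent of $X$ and has a bounded continuous density, which is how the model is first introduced in [8]. It also allows heteroscedastic errors.

Requirement (T) justifies expanding $g$ under the kernel integral, a step also taken in [8]. It follows from Condition 3 whenever $\phi$ is nonincreasing on some half-line $[L,\infty)$ with $L\ge0$, since then $\int_L^\infty v^3|\phi'|\le L^3\phi(L)+3\int v^2\phi$. This covers Gaussian, unimodal, and compactly supported kernels.

Write

$$r_n=\sqrt{\frac{k}{nh^3}}+h^2+k^{-s}.$$

**Theorem 1** (Convergence rate)**.** *Assume Conditions 1–6, (U), and (T). Let $\widehat{\boldsymbol\beta}$ be any estimator with $Q_n(\widehat{\boldsymbol\beta})\ge Q_n(\boldsymbol\beta_k)$. For each $M>0$ there is a constant $C$ such that, for all large $n$ and all $A\ge1$,*

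$$P\big(\|\widehat m_k-m\|_{L^2}>Ar_n,\ \widehat{\boldsymbol\beta}\in\Theta_M\big)\le C/A.$$

*Consequently, if $\sup_x|\widehat m_k(x)-m_k(x)|=O_p(1)$, and in particular if $\widehat{\boldsymbol\beta}$ maximizes $Q_n$ over $\Theta_M$, then*

$$\|\widehat m_k-m\|_{L^2}=O_p\left(\sqrt{\frac{k}{nh^3}}+h^2+k^{-s}\right). \tag{3.2}$$

The constraint need not involve the unknown $\boldsymbol\beta_k$. If $\sup_x|\gamma_k(x)|\to0$ and $M>\sup_x|m(x)|$, the set $\{\|\boldsymbol\beta\|_\Psi\le M\}$ eventually contains $\boldsymbol\beta_k$ and lies in $\Theta_{2M}$. Its maximizer therefore satisfies (3.2). Under further conditions the constraint can be removed.

**Corollary 1** (Unrestricted maximizers)**.** *Assume Conditions 1–6, (U), (T), and $\zeta_kr_n\to0$.*

*(a) With probability tending to one, a maximizer over $\Theta_M$ is a local maximizer of $Q_n$ on $\mathbb R^k$.*

*(b) Suppose also that $\zeta_k^4k/(nh^2)\to0$ and that (3.1) holds with $b=\infty$. Then, with probability tending to one, the maximizers of $Q_n$ over $\mathbb R^k$ and over $\Theta_1$ coincide. Hence the global maximizer satisfies (3.2).*

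For example, the Legendre basis on $[-1,1]$ has $\zeta_k=k/\sqrt2$. With the balancing choices $h^2=k^{-s}$ and $k\asymp n^{2/(2+7s)}$, all these growth conditions hold when $s>8/5$.

For the normal limit, let $\boldsymbol\beta_{k,h}$ maximize $Q$ over $\Theta_M$. As in [8], set

$$\boldsymbol H_k=-E\{g''(0\mid X)\Psi_k(X)\Psi_k(X)^\top\},\qquad \boldsymbol V_k=\Big(\int\phi'^2\Big)E\{g(0\mid X)\Psi_k(X)\Psi_k(X)^\top\},$$

$$B_{k,h}(x)=\Psi_k(x)^\top\boldsymbol\beta_{k,h}-m(x),\qquad \sigma_k^2(x)=\Psi_k(x)^\top\boldsymbol H_k^{-1}\boldsymbol V_k\boldsymbol H_k^{-1}\Psi_k(x).$$

**Theorem 2** (Asymptotic normality)**.** *Assume Conditions 1–6, (U), $\int|v|^3|\phi^{(j)}(v)|\,dv<\infty$ for $j=1,2,3$, and*

$$\zeta_k(h^2+k^{-s})\to0,\qquad \frac{k^2\zeta_k^2}{nh^5}\to0. \tag{3.3}$$

*Let $\widehat{\boldsymbol\beta}$ maximize $Q_n$ over $\Theta_M$, and fix $x\in\mathcal X$ with $\Psi_k(x)\ne0$ for large $k$. Then*

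$$\frac{\sqrt{nh^3}\,\{\widehat m_k(x)-m(x)-B_{k,h}(x)\}}{\sigma_k(x)}\xrightarrow{d}N(0,1). \tag{3.4}$$

*If also $\sqrt{nh^3}(h^2+a_k)\to0$, the term $B_{k,h}(x)$ may be omitted.*

## 4. Counterexamples

Both examples have $m=0$, a uniform design, errors independent of $X$, and the Gaussian kernel. Both satisfy Conditions 1–6, (U), and (T).

### 4.1. Failure of the rate without a bound on the fit

Take $\mathcal X=[0,1]$ with Lebesgue measure, and let $g(z)=\exp(-z-e^{-z})$ be the Gumbel density. Its derivatives are bounded, with $g'(0)=0$, $g''(0)=-1/e$, and $g'''(0)=1/e$. Thus $G(z)=\int\phi(v)g(z+hv)\,dv$ has a uniformly bounded derivative, and Taylor's formula gives

$$G'(z)=\frac{h^2}{2e}+O(h^3),\qquad |z|\le h^3. \tag{4.1}$$

For $l\ge1$, put $h=2^{-l}$ and $I_l=(h,2h]$, and choose an interval $D_l\subset I_l$ of length $h^{16}$. Let $\chi_{l,1}$ vanish outside $I_l$, equal $h^4$ on $I_l\setminus D_l$, and equal on $D_l$ the positive constant that gives it norm one. Complete it to an orthonormal basis $\{\chi_{l,j}\}_{j\ge1}$ of $L^2(I_l)$ consisting of bounded functions, extended by zero.

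Listing all $\chi_{l,j}$ in order of increasing $l+j$ gives an orthonormal basis of $L^2[0,1]$. Among its first $k=l(l+1)/2$ members, only $\chi_{l,1}$ is nonzero on $I_l$.

For these $h$ and $k$, let $t$ be the coefficient of $\chi_{l,1}$. Then $\partial Q_n/\partial t$ depends on $\boldsymbol\beta$ only through $t$. The Cauchy–Schwarz inequality gives $\int_{D_l}\chi_{l,1}\le h^8$. Hence, by (4.1), uniformly for $|t|\le1/h$,

$$E\frac{\partial Q_n}{\partial t}=\int_{I_l}G'\big(t\chi_{l,1}(x)\big)\chi_{l,1}(x)\,dx=\frac{h^7}{2e}+O(h^8),$$

which is positive for large $l$. For fixed $l$, the derivative $\partial Q_n/\partial t$ is an average of bounded i.i.d. terms that are uniformly Lipschitz in $t$. It therefore converges in probability to its mean, uniformly on $|t|\le1/h$.

Now let $l=l_n\to\infty$ so slowly that Condition 6 holds and that, with probability tending to one, $\partial Q_n/\partial t>0$ throughout this interval. On that event, every stationary point of $Q_n$ satisfies

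$$\|\Psi_k^\top\boldsymbol\beta-m\|_{L^2}\ge|t|>1/h\to\infty.$$

Thus Theorem 1 of [8] fails for every global or local maximizer. A maximizer over a Euclidean ball of fixed radius about $\boldsymbol\beta_k=0$ must lie on the boundary, so it is inconsistent as well.

### 4.2. Failure of the normal limit under Condition 6

Take standard normal errors, the Legendre basis on $[-1,1]$, $h=n^{-3/10}$, and $k=\lceil\log n\rceil$. Condition 4 holds with $s=2$ and $a_k=e^{-k}$, and so does the undersmoothing condition. The smoothed error density is again centered normal, so $\boldsymbol\beta_{k,h}=0$ and $B_{k,h}=0$.

By Corollary 1(b), the global maximizer lies in $\Theta_1$ with probability tending to one. The bounds (A.5) and (A.8) in Appendix A then give

$$\|\widehat{\boldsymbol\beta}\|^2=O_p\Big(\sqrt{k/(nh^2)}+h^4\Big)=O_p(\sqrt k\,n^{-1/5}).$$

Here $\sigma_k(x)$ is a constant multiple of $\|\Psi_k(x)\|$. The square of the statistic in (3.4) is therefore at most a constant times

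$$nh^3\|\widehat{\boldsymbol\beta}\|^2=O_p(\sqrt k\,n^{-1/10})=o_p(1).$$

The statistic tends to zero, contrary to Theorem 2 of [8].

## 5. Conclusions and discussion

Under (U) and (T), the rate stated by Wang and Zhao holds for bounded fits throughout their range of $h$ and $k$. The proof uses neither the growth restriction on $\zeta_k$ in Condition 6 nor the uniform approximation bound in Condition 4.

The examples show that some further restriction is unavoidable in each theorem of [8]. For the normal limit, conditions involving the fifth power of the bandwidth are familiar from earlier work such as [5]. We do not claim that the growth conditions in Corollary 1 and Theorem 2 are the weakest possible.

## Use of AI tools declaration

This article was written by an AI system.

## References

1. E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Stat.*, **33** (1962), 1065–1076.
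2. M. J. Lee, Mode regression, *J. Econom.*, **42** (1989), 337–349.
3. G. Kemp, J. Santos Silva, Regression towards the mode, *J. Econom.*, **170** (2012), 92–101.
4. W. Yao, L. Li, A new regression model: Modal linear regression, *Scand. J. Stat.*, **41** (2014), 656–671.
5. W. Yao, S. Xiang, Nonparametric and varying coefficient modal regression, preprint, arXiv:1602.06609.
6. Y. Feng, J. Fan, J. A. K. Suykens, A statistical learning approach to modal regression, *J. Mach. Learn. Res.*, **21** (2020), 1–35.
7. L. Yang, W. Yuan, S. Wang, Modal regression models based on B-splines, *Comput. Stat.*, **40** (2025), 225–248.
8. Z. Wang, X. Zhao, Nonparametric modal regression based on orthogonal series estimation, *Electron. Res. Arch.*, **34** (2026), 5328–5351. https://doi.org/10.3934/era.2026237
9. X. Shen, W. H. Wong, Convergence rate of sieve estimates, *Ann. Stat.*, **22** (1994), 580–615.
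10. L. Birgé, P. Massart, Minimum contrast estimators on sieves: Exponential bounds and rates of convergence, *Bernoulli*, **4** (1998), 329–375.
11. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
12. A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, preprint, arXiv:1812.11167.
13. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, American Mathematical Society, Providence, 2014.
14. N. Yoshida, Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field, preprint, arXiv:2102.12460.
15. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.
16. E. A. Nadaraya, On non-parametric estimates of density functions and regression curves, *Theory Probab. Appl.*, **10** (1965), 186–190.
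17. R. Vershynin, *High-Dimensional Probability*, 1st edition, Cambridge University Press, Cambridge, 2018.

## Appendix A

The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and can change between occurrences. We take $n$ large and abbreviate

$$\Psi=\Psi_k(X),\qquad Z=Q_n-Q,\qquad \rho=\sqrt{k/(nh^3)},\qquad b_n^2=h^4+E\gamma_k(X)^2.$$

We write $\partial_vF=v^\top\nabla F$, and $\|\xi\|_{2k}=(E|\xi|^{2k})^{1/(2k)}$ for a random variable $\xi$.

Theorem 1 uses one quoted result, Bernstein's inequality in moment form (Theorems 2.10 and 2.3 of [15]). If $\xi_1,\ldots,\xi_n$ are i.i.d. with $|\xi_i|\le b$ and $E\xi_i^2\le\sigma^2$, then, with an absolute constant $C$,

$$\Big\|\frac1n\sum_{i=1}^n(\xi_i-E\xi_i)\Big\|_{2k}\le C\Big(\sigma\sqrt{\frac kn}+\frac{bk}{n}\Big). \tag{A.1}$$

**Lemma 1** (Averaging)**.** *Let $K=-K\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $F$ be a random $C^1$ function on $\mathbb R^k$. Then*

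$$E\sup_{u\in K}|F(u)-F(0)|\le22\sup_{u,v\in K}\|\partial_vF(u)\|_{2k}.$$

*Proof.* First let $F$ be deterministic, and let $U,V$ be independent and uniform on $K$. For $a\in K$ and $0<t\le1$, the point $(1-t)a+tU$ is uniform on a subset of $K$ of relative volume $t^k$. Hence, for any measurable $f$,

$$E|f((1-t)a+tU)|\le\|f((1-t)a+tU)\|_{2k}\le t^{-1/2}\|f(U)\|_{2k}. \tag{A.2}$$

Put $N(u)=\max_{v\in K}|\partial_vF(u)|$. Apply (A.2) to the linear function $v\mapsto\partial_vF(u)$, with $t=1/4$ and $a$ a point attaining this maximum. Since the uniform law on $K$ has mean zero,

$$\tfrac34N(u)\le2\|\partial_VF(u)\|_{2k}.$$

Next, for any $a\in K$, integrate along the segment from $a$ to $U$. Since $|\partial_{U-a}F|\le2N$, (A.2) gives

$$|EF(U)-F(a)|\le2\int_0^1EN((1-t)a+tU)\,dt\le4\|N(U)\|_{2k}.$$

Using this at $a$ and at $0$, we obtain

$$\sup_{a\in K}|F(a)-F(0)|\le8\|N(U)\|_{2k}\le\tfrac{64}3\|\partial_VF(U)\|_{2k}.$$

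For random $F$, raise this inequality to the power $2k$, take expectations, and apply Fubini's theorem. □

**Lemma 2** (Stochastic part)**.** *Assume Conditions 1–6 and (U), and fix $M,\eta>0$. For every nonrandom $\boldsymbol\beta\in\mathbb R^k$ and every $R\ge\rho$,*

$$P\big\{Z(\boldsymbol\beta+u)-Z(\boldsymbol\beta)\ge\eta\|u\|^2\text{ for some }u\text{ with }\|u\|>R,\ \|u\|_\Psi\le M\big\}\le C\rho/R.$$

*Proof.* For $r\ge\rho$, let $K_r=\{u:\|u\|\le r,\ \|u\|_\Psi\le M\}$. If $u,v\in K_r$, then $\partial_vZ(\boldsymbol\beta+u)$ is a centered average of copies of

$$\xi=-\phi_h'\big(Y-\Psi^\top(\boldsymbol\beta+u)\big)\Psi^\top v.$$

We have $|\xi|\le Ch^{-2}$ and

$$E\xi^2\le(\sup g)\Big(\int\phi_h'^2\Big)E(\Psi^\top v)^2\le Cr^2h^{-3}.$$

Lemma 1 and (A.1) therefore give

$$E\sup_{u\in K_r}|Z(\boldsymbol\beta+u)-Z(\boldsymbol\beta)|\le C(r\rho+h\rho^2)\le Cr\rho. \tag{A.3}$$

By Markov's inequality, the shell $2^jR<\|u\|\le2^{j+1}R$ contributes probability at most $C2^{j+1}R\rho/(\eta4^jR^2)$. Sum over $j\ge0$. □

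**Lemma 3** (Deterministic part)**.** *Assume Conditions 1–6, (U), and (T), and fix $M>0$. Then $b_n\le C(h^2+k^{-s})$, and for $\|u\|_\Psi\le M$,*

$$Q(\boldsymbol\beta_k+u)-Q(\boldsymbol\beta_k)\le-cE\min\{(\Psi^\top u)^2,1\}+Cb_n^2. \tag{A.4}$$

*In particular, for such $u$,*

$$Q(\boldsymbol\beta_k+u)-Q(\boldsymbol\beta_k)\le-c\|u\|^2+Cb_n^2. \tag{A.5}$$

*If (3.1) holds with $b=\infty$, then (A.4) holds for all $u\in\mathbb R^k$.*

*Proof.* For $l>k$, Condition 5 gives $E\{m_l(X)-m_k(X)\}^2\le C\|\gamma_k\|_{L^2}^2$. Fatou's lemma, along a subsequence on which $m_l\to m$ almost everywhere, yields the bound on $b_n$.

All estimates below are uniform in $x$, which we suppress. Decrease $\delta$ so that $g''\le-c$ on $[-\delta,\delta]$, and let

$$G(z)=E\{\phi_h(\epsilon-z)\mid X=x\}=\int\phi(v)g(z+hv)\,dv.$$

For $|z|\le\delta$ and all real $w$,

$$g(z+w)=g(z)+g'(z)w+\tfrac12g''(z)w^2+O(|w|^3).$$

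This is Taylor's formula if $|w|\le\delta$, and follows from boundedness otherwise. Since $\phi'$ is odd and $\int v\phi'(v)\,dv=-1$, the first alternative in (T) gives

$$G'(z)=-\frac1h\int\phi'(v)g(z+hv)\,dv=g'(z)+O(h^2),\qquad|z|\le\delta. \tag{A.6}$$

Under the second alternative, the same estimate follows by expanding $g'$ in $G'(z)=\int\phi(v)g'(z+hv)\,dv$.

Integrating, we get $G(z)-G(0)=g(z)-g(0)+O(h^2|z|)$. Hence, for $|z|\le\delta$,

$$-C(z^2+h^4)\le G(z)-G(0)\le-c\min(z^2,1)+Ch^4. \tag{A.7}$$

Both bounds extend to $\delta<|z|\le M+1$. The lower one does because $G$ is bounded. The upper one does because $G(0)=g(0)+o(1)$, whereas (3.1) gives $G(z)\le g(0)-c+o(1)$ in that range.

For $|t|\le M$ and $|w|\le1$, apply (A.7) at $t+w$ and at $w$, and use $\min(t^2,1)\le2\min\{(t+w)^2,1\}+2w^2$. This gives

$$G(t+w)-G(w)\le-c\min(t^2,1)+C(w^2+h^4).$$

For $|w|>1$, the same inequality holds with a larger $C$ because $G$ is bounded. Take $t=\Psi^\top u$ and $w=-\gamma_k(X)$, and average over $X$ to obtain (A.4).

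Since $\min(t^2,1)\ge t^2/\max(1,M^2)$, Condition 5 gives (A.5). If (3.1) holds with $b=\infty$, the proof of (A.4) needs no restriction on $z$ or $t$. □

**Proof of Theorem 1.** It suffices to consider large $A$. Put $\widehat u=\widehat{\boldsymbol\beta}-\boldsymbol\beta_k$. By orthonormality, $\|\widehat m_k-m\|_{L^2}\le\|\widehat u\|+Cr_n$. On the event in the theorem we thus have $\|\widehat u\|>Ar_n/2$ and $\|\widehat u\|_\Psi\le M$. The inequality $Q_n(\widehat{\boldsymbol\beta})\ge Q_n(\boldsymbol\beta_k)$, together with (A.5) and $b_n\le Cr_n$, then implies

$$Z(\widehat{\boldsymbol\beta})-Z(\boldsymbol\beta_k)\ge Q(\boldsymbol\beta_k)-Q(\widehat{\boldsymbol\beta})\ge c\|\widehat u\|^2-Cb_n^2\ge\tfrac c2\|\widehat u\|^2.$$

By Lemma 2 with $R=Ar_n/2$, this has probability at most $C\rho/(Ar_n)\le C/A$. □

**Proof of Corollary 1.** For (a), Theorem 1 gives $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_k\|_\Psi=O_p(\zeta_kr_n)=o_p(1)$. The maximizer is therefore interior to $\Theta_M$ with probability tending to one.

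For (b), note first that $\int|\phi'|<\infty$. Indeed, $\phi\ge0$ and $|\phi''|\le C$ imply $\phi'^2\le2C\phi$, and $\sqrt\phi$ is integrable by the Cauchy–Schwarz inequality and $\int(1+v^2)\phi<\infty$. As in Nadaraya's treatment of kernel estimators [16], we reduce to indicators by writing

$$\phi_h(z)=\int\phi_h'(t)\,\mathrm I(z>t)\,dt.$$

The sets $\{(y,x):y-\Psi_k(x)^\top\boldsymbol\beta>t\}$ are preimages of half-spaces in $\mathbb R^{k+1}$, so their Vapnik–Chervonenkis dimension is at most $k+2$. For a class of dimension $d\ge1$, the expected supremum of the absolute difference between empirical and true probabilities is at most $C\sqrt{d/n}$ (Theorem 8.3.23 of [17]). Since $\int|\phi_h'|\le C/h$,

$$E\sup_{\boldsymbol\beta\in\mathbb R^k}|Z(\boldsymbol\beta)|\le C\sqrt{k/(nh^2)}. \tag{A.8}$$

If $\|u\|_\Psi>1$, then

$$E\min\{(\Psi^\top u)^2,1\}\ge\frac{E(\Psi^\top u)^2}{\|u\|_\Psi^2}\ge c\zeta_k^{-2}.$$

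By (A.4), (A.8), and the growth conditions,

$$\sup_{\boldsymbol\beta\notin\Theta_1}Q_n(\boldsymbol\beta)-Q_n(\boldsymbol\beta_k)\le-c\zeta_k^{-2}+Cb_n^2+2\sup|Z|=-\{c+o_p(1)\}\zeta_k^{-2}.$$

This is negative with probability tending to one, which proves (b). □

**Proof of Theorem 2.** Put $\tau=k\zeta_k/\sqrt{nh^5}$, so that $\tau\to0$ and $\sqrt k\,\zeta_k\rho=h\tau$. Keep $\delta$ and $G$ as in Lemma 3. The curvature bound gives $g(0\mid x)\ge g(\delta\mid x)+c\ge c$. Thus the eigenvalues of $\boldsymbol H_k$ and $\boldsymbol V_k$ lie in $[c,C]$, and $\sigma_k(x)\asymp\|\Psi_k(x)\|$.

We begin with the population Hessian. Insert the expansion preceding (A.6) into $G^{(j)}(z)=(-h)^{-j}\int\phi^{(j)}(v)g(z+hv)\,dv$, and integrate the polynomial terms by parts. For $|z|\le\delta$, this gives

$$G''(z)=g''(z)+O(h),\qquad G'''(z)=O(1).$$

Let $J=-\nabla^2Q$. On the convex set $D=\{\boldsymbol\beta:\sup|\Psi_k^\top\boldsymbol\beta-m|\le\delta\}$, it follows that

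$$J(\boldsymbol\beta)\ge cI,\quad \|J(\boldsymbol\beta)-J(\boldsymbol\beta')\|\le C\zeta_k\|\boldsymbol\beta-\boldsymbol\beta'\|,\quad \|J(\boldsymbol\beta)-\boldsymbol H_k\|\le C\big(h+\sup|\Psi_k^\top\boldsymbol\beta-m|\big), \tag{A.9}$$

where matrices carry the operator norm.

Write $\boldsymbol\beta_*=\boldsymbol\beta_{k,h}$ and $J_*=J(\boldsymbol\beta_*)$. By (A.5), $\|\boldsymbol\beta_*-\boldsymbol\beta_k\|\le Cb_n$. Hence (3.3) and Condition 4 show that $\boldsymbol\beta_*$ is interior to $\Theta_M$ and that $\Psi_k^\top\boldsymbol\beta_*\to m$ uniformly. In particular, $\nabla Q(\boldsymbol\beta_*)=0$ and $\|J_*-\boldsymbol H_k\|\to0$.

By Theorem 1 and $\zeta_kr_n\to0$, we may also work on the event that $\widehat{\boldsymbol\beta}\in D$ and $\nabla Q_n(\widehat{\boldsymbol\beta})=0$. With $\widehat u=\widehat{\boldsymbol\beta}-\boldsymbol\beta_*$, we have

$$c\|\widehat u\|^2\le Q(\boldsymbol\beta_*)-Q(\widehat{\boldsymbol\beta})\le Z(\widehat{\boldsymbol\beta})-Z(\boldsymbol\beta_*).$$

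Lemma 2, with $2M$ in place of $M$, gives $\|\widehat u\|=O_p(\rho)$.

We next linearize the score in the single direction $\ell=J_*^{-1}\Psi_k(x)/\sigma_k(x)$, which satisfies $\|\ell\|\le C$ and $\ell^\top\boldsymbol V_k\ell\to1$. For fixed $A$, apply Lemma 1 to $F(u)=\partial_\ell Z(\boldsymbol\beta_*+u)$ on the ball $\|u\|\le A\rho$. The derivative $\partial_vF(u)$ is a centered average of copies of

$$\phi_h''\big(Y-\Psi^\top(\boldsymbol\beta_*+u)\big)(\Psi^\top\ell)(\Psi^\top v).$$

This variable is bounded by $C\zeta_k^2\rho h^{-3}$. Its second moment is at most $C\zeta_k^2\rho^2h^{-5}$, because $\phi''$ is bounded and integrable. By (A.1),

$$\sqrt{nh^3}\,E\sup_{\|u\|\le A\rho}|F(u)-F(0)|\le C\Big(\frac{k\zeta_k}{\sqrt{nh^5}}+\frac{k^{3/2}\zeta_k^2}{nh^3}\Big)\le C(\tau+\tau^2)\to0.$$

Also, (A.9) gives $\partial_\ell Q(\widehat{\boldsymbol\beta})=-\ell^\top J_*\widehat u+O_p(\zeta_k\rho^2)$, and $\sqrt{nh^3}\,\zeta_k\rho^2=h\tau\to0$. The equation $\partial_\ell Q_n(\widehat{\boldsymbol\beta})=0$ therefore becomes

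$$\frac{\sqrt{nh^3}\,\Psi_k(x)^\top\widehat u}{\sigma_k(x)}=\sqrt{nh^3}\,\partial_\ell Q_n(\boldsymbol\beta_*)+o_p(1).$$

The leading term on the right is a sum of $n$ centered i.i.d. variables, each bounded by $C\zeta_k/\sqrt{nh}\to0$. Its variance is

$$E\Big[(\Psi^\top\ell)^2\int\phi'(v)^2g\big(\Psi^\top\boldsymbol\beta_*-m(X)+hv\mid X\big)\,dv\Big]=\ell^\top\boldsymbol V_k\ell+o(1)\to1,$$

since (U) makes the inner integral converge uniformly to $g(0\mid X)\int\phi'^2$. Lindeberg's theorem gives (3.4).

Finally, $|B_{k,h}(x)|\le C\|\Psi_k(x)\|b_n+Ca_k$ and $b_n\le C(h^2+a_k)$. As $\|\Psi_k(x)\|$ is nondecreasing and eventually positive, $|B_{k,h}(x)|/\sigma_k(x)=O(h^2+a_k)$. This proves the last assertion. □
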